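\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Bayesian inference of unresolved phylogenetic trees: consistency and sharp sequence-length thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel proved that the maximum posterior tree is a consistent estimate of a resolved phylogeny, using a separation condition that fails for trees with polytomies. We replace this condition by a comparison of prior masses that holds at every tree. It is sufficient for posterior consistency and, under a doubling assumption, necessary. We then let the number $n$ of taxa grow, and determine the sequence length $k$ that the usual polytomy prior requires. Consider a symmetric substitution model on a tree of bounded degree with $m$ polytomies, whose branch lengths lie in a fixed positive range below the Kesten--Stigum bound. For $k\ge n^{2-\epsilon}$, the true tree is the maximum posterior tree with probability tending to $1$ if and only if $k\gg m^2/\log n$. Its posterior probability tends to $1$ if and only if $k\gg m^2\log n$. A different fixed prior on branch lengths needs only $O(n\log^3n)$ sites.
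\end{abstract}

\begin{keyword}
Bayesian phylogenetics, statistical consistency, polytomy, sequence length
\end{keyword}

\maketitle

\section{Introduction}

A Bayesian analysis of aligned sequences usually reports a tree together with its posterior support. \citet{steel} showed that the maximum a-posteriori (MAP) tree is statistically consistent when the generating tree is resolved. His theorem concerns a fixed set of taxa, and it assumes that the true distribution on site patterns lies at a positive distance from every distribution that another topology can produce. A tree with a polytomy (a vertex of degree at least four) is a limit of its resolutions, so the assumption fails there. Steel proposed this case for future work.

When the prior allows only resolved trees, a polytomy gives rise to the star paradox \citep{sm,yang,susko}. \citet{lhh} responded with a `polytomy prior', which gives positive probability to every topology. For a fixed number of taxa, the dimension counting of \citet{schwarz} suggests that this prior is consistent. It does not say how many sites a large tree needs.

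For growing numbers of taxa, the closest work is that of \citet{kkk}. They give sufficient conditions for posterior consistency, which also apply to non-binary tree models, and they derive rates for two priors on binary trees. For maximum likelihood on resolved trees with discretised branch lengths, \citet{rs} showed that $O(\log n)$ sites suffice below the Kesten--Stigum bound. Penalised likelihood for unresolved trees was studied by \citet{zdm}. We know of no earlier matching upper and lower bounds for Bayesian inference of large unresolved trees.

We first extend Steel's theorem to a criterion that needs no separation (Theorem~\ref{general}), and deduce consistency at every tree. Our main result, Theorem~\ref{main}, then gives necessary and sufficient conditions on the sequence length. If the number of polytomies is proportional to $n$, the MAP tree becomes correct at order $n^2/\log n$ sites, but its posterior probability remains near zero until order $n^2\log n$ sites.

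A related phenomenon is known in linear regression. \citet{jr} showed that priors with positive density at zero can give the true model vanishing posterior probability once the number of covariates grows faster than roughly the square root of the sample size. Their remedy is a `non-local' prior, an idea we borrow in Proposition~\ref{nonlocal}. On trees there are two further difficulties. All competing topologies must be excluded, whatever their branch lengths. Also, the MAP threshold lies below $k=n^2$, whereas general bounds for the Laplace approximation require $k$ to exceed the square of the dimension \citep{kat}. We pass this barrier by using the decay of correlations between ancestral states given a site pattern.

\section{A general criterion}

We work in the framework of \citet{steel}. Let $A$ and $U$ be finite sets. Each $b\in A$ has prior probability $\pi(b)>0$ and a space $\Theta(b)$ of nuisance parameters, which carries an arbitrary prior distribution. Each pair $(b,\theta)$ determines, measurably, a distribution $p_{(b,\theta)}$ on $U$. In phylogenetics, $A$ consists of tree topologies and $U$ of site patterns.

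The data $\uu=(u_1,\dots,u_k)$ are i.i.d.\ with distribution $p=p_{(a,\theta_0)}$, and $\Pi(b|\uu)$ is the posterior probability of $b$. We say that the MAP estimator selects $a$ if $a$ is the unique maximiser of $\Pi(\cdot|\uu)$. Put
\[
K(q)=\sum_{u:\,p(u)>0}p(u)\log\frac{p(u)}{q(u)},
\]
and let $V_b(x)$ be the prior probability, given $b$, that $K(p_{(b,\theta)})\le x$. Consider the following conditions:
\begin{itemize}
\item[(D1)] $V_a(x)>0$ for all $x>0$;
\item[(D2)] for some $\kappa>1$ and all $b\ne a$, we have $V_b(\kappa x)/V_a(x)\to0$ as $x\to0$.
\end{itemize}
Steel's assumptions of continuity and positivity imply (D1). His separation condition, with Pinsker's inequality, gives $V_b(x)=0$ for small $x$, and so implies (D2). His theorem is therefore a special case of the next one. Sufficient conditions based on ratios of prior masses appear in \citet{glv}; the finiteness of $U$ allows a simple form with a converse.

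\begin{theorem}\label{general}
Assume (D1). If (D2) holds, then $\Pi(a|\uu)\to1$ in probability as $k\to\infty$. If $V_a(2x)=O(V_a(x))$ as $x\to0$, then (D2) is also necessary for this conclusion.
\end{theorem}

\begin{proof}
Let $r$ be the empirical distribution of the data. Then $Z=\sqrt k\sum_u|r(u)-p(u)|$ is bounded in probability. With probability tending to $1$, every $u$ in the support of $p$ is observed, and so every $q$ with $K(q)=\infty$ has likelihood zero.

For any other $q$, write $K=K(q)$, and put $y_u=\log(q(u)/p(u))$ on the support of $p$. Since $K\ge\sum p(u)(e^{y_u}-1-y_u)$, we have $|y_u|\le C(\sqrt K+K)$, where $C$ depends only on $p$. Fix $\delta\in(0,1)$. With probability tending to $1$ we have $CZ\le\delta\sqrt k/2$. In that case the log-likelihood ratio $k\sum r(u)y_u$ differs from $-kK$ by at most
\[
CZ\sqrt k(\sqrt K+K)\le\delta kK+C^2Z^2/\delta .
\]
Let $M_b$ be the marginal likelihood of $b$ divided by the likelihood of $p$. Integrating over $\theta$ gives
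\begin{equation}\label{sandwich}
e^{-C^2Z^2/\delta}\Lambda_b((1+\delta)k)\le M_b\le e^{C^2Z^2/\delta}\Lambda_b((1-\delta)k),
\end{equation}
where $\Lambda_b(s)=\int_0^\infty V_b(y/s)e^{-y}\,dy$ is the prior mean of $e^{-sK}$.

Suppose (D2) holds. Choose $\delta$ with $(1+\delta)/(1-\delta)=\kappa$, and put $s=(1+\delta)k$. Given $\eta>0$, take $x_0>0$ such that $V_b(\kappa x)\le\eta V_a(x)$ for $x\le x_0$. Then
\[
\Lambda_b(s/\kappa)\le\eta\Lambda_a(s)+e^{-sx_0},\qquad \Lambda_a(s)\ge V_a(x_0/2)e^{-sx_0/2}.
\]
Hence $\Lambda_b(s/\kappa)/\Lambda_a(s)\to0$, and $M_b/M_a\to0$ in probability by (\ref{sandwich}).

For the converse take $\delta=1/2$. Doubling gives $V_a(yx)\le C'(1+y)^{C'}V_a(x)$ for some $C'$, so $\Lambda_a(k/2)=O(V_a(1/k))$. Also $\Lambda_b(3k/2)\ge e^{-6}V_b(4/k)$. If $M_b/M_a\to0$ in probability, then (\ref{sandwich}) forces $V_b(4/k)/V_a(1/k)\to0$. By monotonicity, (D2) holds with $\kappa=2$.
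\end{proof}

From now on, a tree is an unrooted leaf-labelled tree whose interior vertices have degree at least three. We identify each edge with the split of the leaves that it induces.

\begin{corollary}
Let $A$ consist of all trees on a fixed leaf set. Let $\theta$ consist of positive branch lengths together with the parameters, if unknown, of a general time-reversible rate matrix with positive rates, normalised to unit substitution rate. If the prior on each $\Theta(b)$ has a continuous, bounded, positive density, then $\Pi(a|\uu)\to1$ in probability for every $(a,\theta_0)$, whether or not $a$ is resolved.
\end{corollary}

\begin{proof}
Suppose $K(p_{(b,\theta)})\le x$ with $x$ small, where $\theta$ gives rate matrix $Q$ and leaf distances $d$. Each matrix $\exp(d(i,j)Q)$ is within $O(\sqrt x)$ of its true value. As $Q$ has real eigenvalues, $d(i,j)Q$ is the principal logarithm of this matrix, and the logarithm is smooth near matrices with positive spectrum. By the normalisation, $Q$ and $d$ are within $O(\sqrt x)$ of their true values.

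The length of a split, taken as zero if the split is absent, is the positive part of
\[
\tfrac12\min\{d(i,j)+d(i',j')-d(i,i')-d(j,j')\},
\]
where $i,i'$ range over one side and $j,j'$ over the other \citep{bun}. So all split lengths are also within $O(\sqrt x)$ of their true values. For small $x$, then, $V_b(x)=0$ unless $b$ contains every split of $a$, and in that case $V_b(x)=O(x^{\dim\Theta(b)/2})$. By smoothness, $V_a(x)$ is at least a constant times $x^{\dim\Theta(a)/2}$. Thus (D1) and (D2) hold.
\end{proof}

\section{Inferring large trees with many polytomies}

Let the state space be the group $G=\mathbb Z_2$ or $\mathbb Z_2^2$, with a uniform root state. Along an edge, each nonzero element of $G$ is added to the current state at its own known positive rate. This covers the two-state symmetric, Jukes--Cantor and Kimura models.

Fix a nontrivial character $\chi:G\to\{\pm1\}$, and let $\sigma_i$ be its value at leaf $i$. We scale branch lengths so that $\EE\sigma_i\sigma_j=e^{-d(i,j)}$, where $d$ is path length. For the most slowly decaying character, the Kesten--Stigum bound is then $\frac12\log2$. We assume:
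\begin{itemize}
\item[(T)] The generating tree $T$ has $n$ leaves, $m$ polytomies and maximum degree at most $\Delta$. Its branch lengths lie in $[t_-,t_+]$, where $0<t_-\le t_+<\frac12\log2$.
\item[(P1)] Each tree on these leaves has prior probability proportional to $\lambda^j$, where $j$ is its number of interior edges and $\lambda>0$.
\item[(P2)] Given the tree, the branch lengths are i.i.d.\ with a density $f$ that is positive and continuously differentiable on $[0,\infty)$.
\end{itemize}
Condition (P1) is the polytomy prior of \citet{lhh}, which is uniform when $\lambda=1$. The exponential density satisfies (P2). Note that (T) restricts only the generating tree: the prior covers all degrees and all branch lengths.

The rates and $\Delta,t_-,t_+,\lambda,f$ are fixed, while $T$, its branch lengths, $m$ and $k$ may vary with $n$. The positive constants $c$ and $C$ depend only on the fixed quantities and may change from line to line.

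\begin{theorem}\label{main}
Assume (T), (P1) and (P2). There is a constant $\epsilon>0$ such that the following hold as $n\to\infty$ with $k\ge n^{2-\epsilon}$.
\begin{itemize}
\item[(i)] The probability that the MAP estimator selects $T$ tends to $1$ if and only if
\[
\frac{m^2}{k\log n}\to0.
\]
If this ratio tends to infinity, the probability tends to $0$.
\item[(ii)] We have $\Pi(T|\uu)\to1$ in probability if and only if
\[
\frac{m^2\log n}{k}\to0.
\]
If this ratio tends to infinity, then $\Pi(T|\uu)\to0$ in probability.
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{common}--\ref{complete}. It uses two technical lemmas, which are proved in the Appendix. Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. The Hellinger distance is $H(p,q)=|\sqrt p-\sqrt q|$. We use without comment that the norm of a symmetric multilinear form of fixed order is at most a constant times its supremum on the diagonal.

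\subsection{A common parameter space for the refinements of $T$}\label{common}

Let $E$ be the edge set of $T$. Dividing the edges at a polytomy into two groups, each of size at least two, defines a \emph{spurious split}. The set $S$ of these splits satisfies $m\le|S|\le2^\Delta m$. The trees that contain every split of $T$ are the \emph{refinements} $T_F$, with split set $E\cup F$, where $F\subseteq S$ is pairwise compatible. The letter $F$ always denotes such a set.

Root $T$ at an interior vertex. Assign each edge to its upper endpoint, and each spurious split to its polytomy. For $h\in\RR^{E\cup S}$, add $h_e$ to the true length of each split $e$, the true length being zero on $S$.

For an interior vertex $z$, let $\omega_z$ list the differences between the states of its children and its own state. We generate $\omega_z$ from one independent substitution increment for each split assigned to $z$. The increment of an edge is added to that child's coordinate. The increment of a spurious split is added to all coordinates on the side not containing the parent edge. At the root, a fixed child edge is used to choose this side.

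The resulting law $R_z(\cdot;h)$ is analytic in the boundedly many coordinates $h_z$ assigned to $z$, and it has total mass $1$ for all real $h$. It is at least $c$ at $h=0$. So for $|h|\le c$ it is a probability distribution, bounded below and with bounded derivatives, even if some lengths are negative. Let $p_h$ be the distribution of the site pattern when the $\omega_z$ are independent and the root state is uniform. If $h_S$ is nonnegative with support $F$, then $p_h$ is the distribution generated by $T_F$ with these lengths. We denote this weighted tree by $(T_F,h)$.

Unless indicated otherwise, expectations are under $p_0$. Put
\[
\ell_h=\log p_h,\qquad g=\nabla\ell_0,\qquad I=\EE gg^\top=-\EE\nabla^2\ell_0,\qquad\Gamma=\EE\nabla^3\ell_0,
\]
and let $L(h)=\sum_{i\le k}(\ell_h(u_i)-\ell_0(u_i))$.

\begin{lemma}\label{sep}
There is a constant $c_0>0$ with the following property. If any tree with positive branch lengths generates a distribution $q$ with $H(p_0,q)\le c_0$, then it has the form $(T_F,h)$ with $|h|\le H(p_0,q)/c_0$.
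\end{lemma}

\begin{lemma}\label{der}
There is a constant $\beta\in(0,1/10]$ such that, for every unit vector $w$:
\begin{itemize}
\item[(a)] for $|h|\le c$ and $1\le j\le4$, the derivative $X=\partial_w^j\ell_h$ satisfies $|X|\le Cn^{j/2}$ and $\EE\exp(c|X|^{2/j})\le C$;
\item[(b)] $\EE|(\nabla^2\ell_0)w|^{2r}\le C_rn^{r(1-\beta)}$ for each integer $r\ge1$, and $\|\Gamma(w,\cdot,\cdot)\|_{\rm F}^2\le Cn^{1-\beta}$.
\end{itemize}
\end{lemma}

We take $\epsilon=\beta/8$, so that $k\ge n^{1.98}$, and put $\eta=n^{-\epsilon}$.

Lemma~\ref{der}(a) gives $\|I\|,\|\Gamma\|\le C$. Since $H(p_0,p_{th})^2/t^2\to h^\top Ih/4$ as $t\downarrow0$, Lemma~\ref{sep} gives $h^\top Ih\ge c|h|^2$ whenever $h_S$ is nonnegative with compatible support. In particular $\|I_{EE}^{-1}\|\le C$.

For $s\in S$, let $v_s$ be the vector whose $S$-part is the $s$th unit vector and whose $E$-part is $-I_{EE}^{-1}I_{Es}$. Thus $v_s^\top Ih=0$ for all $h\in\RR^E$. Define
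\[
v(\tau)=\sum_s\tau_sv_s,\qquad Y_s=\frac{v_s\cdot\nabla L(0)}{\sqrt k},\qquad J_{ss'}=\EE Y_sY_{s'}=v_s^\top Iv_{s'} .
\]
Then $|\tau|\le|v(\tau)|\le C|\tau|$, and
\begin{equation}\label{Jbounds}
\|J\|\le C,\qquad\tau^\top J\tau\ge c|\tau|^2\quad\text{for }\tau\in[0,\infty)^F.
\end{equation}

\subsection{Discarding distant trees}

Let $\rho=C_1\sqrt{n\log k/k}$, where $C_1$ is a large constant. Call a weighted tree \emph{near} if it is $(T_F,h)$ with $|h|\le\rho$, and \emph{distant} otherwise. The \emph{weight} of a set of weighted trees is the prior integral over that set of the likelihood ratio against $p_0$. Posterior probabilities are proportional to weights.

\begin{lemma}\label{local}
Assume only (T), (P1), that $k\ge n$ and $\rho\le1$, and that $f$ is bounded away from zero on $[t_-,t_++1]$. The near trees with topology $T$ have weight at least $e^{-Cn\log k}$. With probability tending to $1$, their weight is at least $e^n$ times that of all distant trees.
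\end{lemma}

\begin{proof}
For $h\in[0,1/k]^E$, each transition probability is at least $e^{-C/k}$ times its true value, so $L(h)\ge-Cn$. There are at most $e^{Cn\log n}$ topologies, so these weighted trees have prior probability at least $e^{-Cn\log k}$. This proves the first claim.

For the second we use bracketing, as in \citet{ws}. Given a distant tree with distribution $q$, round every increment probability on every edge up to a multiple of $1/(nk^2)$. The formula for $q$ then yields a function $\bar q\ge q$ with $\sum_u(\bar q-q)\le C/k^2$. At most $e^{Cn\log k}$ functions $\bar q$ arise.

Lemma~\ref{sep} gives $H(p_0,q)\ge c_0\rho$, and hence
\[
\sum_u\sqrt{p_0\bar q}\le1-c_0^2\rho^2/2+C/k.
\]
By Markov's inequality, $\prod_i\bar q(u_i)/p_0(u_i)$ exceeds $e^{-c_0^2k\rho^2/2}$ with probability at most $Ce^{-c_0^2k\rho^2/4}$. For large $C_1$, a union bound over $\bar q$ finishes the proof.
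\end{proof}

\subsection{Upper and lower bounds on the posterior odds}

\begin{lemma}\label{odds}
The following hold with probability tending to $1$.
\begin{itemize}
\item[(a)] For every $F\ne\emptyset$, the weight of the near trees with topology $T_F$, divided by the weight of topology $T$, is at most
\[
B_F=\Big(\frac C{\sqrt k}\Big)^{|F|}\int_{[0,\infty)^F}\exp\big(Y\cdot\tau-\tfrac12\tau^\top J\tau+C\eta|\tau|^2\big)\,d\tau .
\]
\item[(b)] For every $s\in S$,
\[
\frac{\Pi(T_{\{s\}}|\uu)}{\Pi(T|\uu)}\ge\frac c{\sqrt k}\int_0^{\log n}\exp\big(Y_s\tau-\tfrac12J_{ss}\tau^2\big)\,d\tau .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: uniform control of the derivatives.} We claim that, with probability tending to $1$,
\begin{equation}\label{unif}
\sup_{|h|\le k^{-1/8}}\|\nabla^jL(h)-k\EE\nabla^j\ell_0\|\le Ck^{7/8}\qquad(j=2,3).
\end{equation}
Fix $h$ and a unit vector $w$, and put $X=\partial_w^j\ell_h$. Lemma~\ref{der}(a) gives $|X|\le C\sqrt n|X|^{2/j}$. As $k^{-1/3}\sqrt n\to0$, the same lemma gives $\EE e^{y(X-\EE X)}\le e^{Cy^2}$ for $y=\pm k^{-1/3}$. So a sum of $k$ independent copies of $X$ deviates from its mean by more than $k^{7/8}$ with probability at most $2\exp(Ck^{1/3}-k^{13/24})$.

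Since $k^{13/24}\gg n\log k$, we may take a union bound over a $k^{-2}$-net of pairs $(h,w)$, of size $e^{Cn\log k}$. The bound extends to all pairs because $X$ is $Cn^2$-Lipschitz in $(h,w)$. Finally, $|\EE X-\EE\partial_w^j\ell_0|\le C|h|$ by Lemma~\ref{der}(a) at order $j+1$. This proves (\ref{unif}).

As $k^{7/8}\rho^2=O(n^{0.8})$, it follows that
\begin{equation}\label{quad}
L(h)=h\cdot\nabla L(0)-\tfrac12kh^\top Ih+O(n^{0.8})\qquad\text{for }|h|=O(\rho).
\end{equation}

\emph{Step 2: bounds in the directions $v_s$.} Let $\Gamma_s$ be the restriction of $\Gamma(v_s,\cdot,\cdot)$ to $E\times E$. Put $\hat h=I_{EE}^{-1}\nabla_EL(0)/k$ and $N=n^{1/2-\beta/4}$. We claim that, with probability tending to $1$, for all $s\in S$,
\begin{equation}\label{dir}
|\hat h|\le\rho/2,\qquad k^{-1/2}|(\nabla^2L(0)+kI)v_s|\le N,\qquad\sqrt k\,|\Gamma_s\hat h|\le N.
\end{equation}
The first bound follows from $\EE|\hat h|^2\le Cn/k$. Each of the other two concerns $k^{-1/2}\sum_iX_i$ for i.i.d.\ centred vectors with $\EE|X_1|^{2r}\le C_rn^{r(1-\beta)}$. For the second, this is Lemma~\ref{der}(b). For the third, apply Lemma~\ref{der}(a) to each coordinate of $\Gamma_sI_{EE}^{-1}g_E$, and use Minkowski's inequality and the bound on $\|\Gamma_s\|_{\rm F}$.

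The Marcinkiewicz--Zygmund inequality $\EE|k^{-1/2}\sum_iX_i|^{2r}\le C_r\EE|X_1|^{2r}$ holds with a constant independent of the dimension. So each bound fails with probability at most $C_rn^{-r\beta/2}$. Taking $r>2/\beta$ proves (\ref{dir}).

From now on, fix data satisfying (\ref{unif}), (\ref{dir}) and the conclusion of Lemma~\ref{local}.

\emph{Step 3: typical branch lengths.} The parameter of a near tree with topology $T_F$ can be written as $h+v(\tau)/\sqrt k$. Here $\tau\in(0,\infty)^F$ has $|\tau|\le\sqrt k\rho$, and $h$ lies in the ball $\mathcal B=\{h\in\RR^E:|h|\le C_2\rho\}$, for a constant $C_2\ge1$. The Jacobian of this change of variables is $k^{-|F|/2}$.

Let $\nu$ be the posterior distribution conditional on the topology $T$ and on $h\in\mathcal B$. The log prior density varies by $O(\sqrt n\rho)=O(n^{0.8})$ on $\mathcal B$. The normal distribution with mean $\hat h$ and covariance $(kI_{EE})^{-1}$ gives $\mathcal B$ probability at least $1/2$. By (\ref{quad}), $\nu$ is therefore at most $\exp(Cn^{0.8})$ times this normal distribution.

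Call $h$ \emph{good} if $\sqrt k|\Gamma_sh|\le3N$ for all $s$. Under the normal distribution, $\sqrt k|\Gamma_s(h-\hat h)|$ is a $C$-Lipschitz function of a standard normal vector, with mean at most $C\|\Gamma_s\|_{\rm F}\le N$. By Gaussian concentration, it exceeds $2N$ with probability at most $e^{-cN^2}$. Since $N^2\ge n^{0.95}$,
\begin{equation}\label{bad}
\nu(h\text{ is not good})\le\exp(-n^{0.9}).
\end{equation}

\emph{Step 4: inserting the spurious edges.} For $h\in\mathcal B$ and $\tau$ as above, put
\[
D(h,\tau)=L(h+v(\tau)/\sqrt k)-L(h)-Y\cdot\tau+\tfrac12\tau^\top J\tau .
\]
By (\ref{quad}) and $v_s^\top Ih=0$, we always have $D=O(n^{0.8})$. For good $h$, Taylor's theorem with (\ref{unif}) and (\ref{dir}) gives
\begin{align*}
v_s\cdot\nabla L(h)-\sqrt kY_s&=v_s^\top(\nabla^2L(0)+kI)h+\tfrac12kh^\top\Gamma_sh+O(k^{7/8}\rho^2)\\
&=O(\sqrt kN\rho+n^{0.8})=O(\eta\sqrt k).
\end{align*}
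The last step uses $N\rho=C_1n^{1-\beta/4}\sqrt{\log k/k}$ and $k\ge n^{2-\beta/8}$. A second Taylor expansion, now about $h$, shows that for good $h$
\[
|D(h,\tau)|\le C\eta\sum_s\tau_s+Ck^{-1/8}|\tau|^2\le C\eta(|F|+|\tau|^2).
\]
Together with (\ref{bad}), this gives
\[
\tfrac12e^{-C\eta(|F|+|\tau|^2)}\le\int e^{D(h,\tau)}\,d\nu(h)\le2e^{C\eta(|F|+|\tau|^2)}.
\]

The shift by $v(\tau)/\sqrt k$ changes the log prior density of the lengths in $E$ by at most $C\sqrt{n/k}\,|\tau|\le\eta(1+|\tau|^2)$. Each new edge contributes a prior factor $\lambda f(\tau_s/\sqrt k)\in[c,C]$. Integrating over $\tau$ proves (a). For (b), integrate over $\tau\le\log n$ only, and note that $\mathcal B$ carries at least half the weight of $T$, by Lemma~\ref{local}.
\end{proof}

\subsection{The threshold for the posterior probability}

If $m=0$, the theorem follows from Lemma~\ref{local}. So let $m\ge1$, and put
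\[
\xi=m\sqrt{\log n/k}.
\]
The ratios in parts (i) and (ii) of the theorem are $(\xi/\log n)^2$ and $\xi^2$. We pass to subsequences freely.

By Lemma~\ref{der}(a) with $j=1$,
\begin{equation}\label{mgf}
\EE e^{Y\cdot\tau}=\exp\big(\tfrac12\tau^\top J\tau+O(|\tau|^3/\sqrt k)\big)\qquad\text{for }|\tau|\le\sqrt k .
\end{equation}
Hence, for a large constant $C_3$, the event $\mathcal E=\{\max_s|Y_s|\le C_3\sqrt{\log n}\}$ has probability tending to $1$. Call distinct $s,s'\in S$ \emph{linked} if $|J_{ss'}|>n^{-1/20}$. The rows of $J$ have bounded norm, so each split is linked to at most $Cn^{1/10}$ others.

\emph{Sufficiency.} Let $|F|=j$. On $\mathcal E$, by (\ref{Jbounds}), the integrand of $B_F$ is at most $e^{-c|\tau|^2}$ outside a ball of radius $C\sqrt{j\log n}$. That region contributes at most $C^j$ to the integral. The ball has volume at most $(C\sqrt{\log n})^j$. Inside it, the integrand has expectation at most $e^j$, by (\ref{mgf}) and $j\le n$. Therefore
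\begin{equation}\label{first}
\EE[B_F\mathbf 1_{\mathcal E}]\le\big(C\sqrt{\log n/k}\big)^{|F|}.
\end{equation}
There are at most $(Cm)^j/j!$ sets $F$ of size $j$, so $\sum_{F\ne\emptyset}\EE[B_F\mathbf 1_{\mathcal E}]\le e^{C\xi}-1$. If $\xi\to0$, Lemmas~\ref{local} and~\ref{odds}(a) give $\Pi(T|\uu)\to1$ in probability.

\emph{Necessity.} Suppose $\xi$ is bounded away from zero, so that $m\ge n^{0.9}$. For a small constant $\delta>0$, put $\tau_0=\delta\sqrt{\log n}$ and
\[
\Psi_s=\int_0^{\tau_0}\exp(Y_s\tau-\tfrac12J_{ss}\tau^2)\,d\tau .
\]
By (\ref{mgf}), uniformly in $s$ and $s'$,
\[
\EE\Psi_s\sim\tau_0,\qquad\EE\Psi_s\Psi_{s'}\sim\int_0^{\tau_0}\!\!\int_0^{\tau_0}e^{\tau\tau'J_{ss'}}\,d\tau\,d\tau' .
\]
The double integral is $(1+o(1))\tau_0^2$ for distinct unlinked splits. For the remaining $O(mn^{1/10})$ pairs it is at most $n^{1/10}\tau_0^2$, provided $\delta$ is small. So $\sum_s\Psi_s$ has variance $o(m^2\tau_0^2)$, and it exceeds $m\tau_0/2$ with probability tending to $1$.

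By Lemma~\ref{odds}(b), $\Pi(T|\uu)\le1/(1+c\xi)$ with probability tending to $1$. This completes the proof of part (ii).

\subsection{The threshold for the MAP tree}\label{complete}

If $k>n^3$, then $\xi\to0$ and part (ii) applies. So assume $k\le n^3$, and put $Z_s=Y_s/\sqrt{J_{ss}}$.

We use the following case of a theorem of \citet{zai}. Let $X$ be a sum of independent centred vectors in $\RR$ or $\RR^2$, each of norm at most $b$. Let $X'$ be centred and normal with the same covariance. Then for every Borel set $B$, with $\delta$-neighbourhood $B^\delta$,
\[
\PP(X\in B)\le\PP(X'\in B^\delta)+Ce^{-c\delta/b},
\]
and the same holds with $X$ and $X'$ exchanged.

For $Z_s$ and $(Z_s,Z_{s'})$, Lemma~\ref{der}(a) allows $b=C\sqrt{n/k}$. With $\delta=n^{-1/4}$, the error is smaller than every power of $1/n$. Let $\bar\Phi$ be the standard normal tail, and let $y>0$ satisfy $y^2=\log k+O(1)$. Then, uniformly over the splits,
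\begin{align}
\PP(\pm Z_s>y)&\sim\bar\Phi(y)\asymp(k\log n)^{-1/2},\label{tail1}\\
\PP(Z_s>y,\,Z_{s'}>y)&\le(1+o(1))\bar\Phi(y)^2\quad\text{for distinct unlinked }s,s'.\label{tail2}
\end{align}
To see (\ref{tail2}), write the normal pair as $(X_1,\,rX_1+\sqrt{1-r^2}X_2)$, with $X_1,X_2$ independent and $r=O(n^{-1/20})$. The event $|X_1|>\log n$ is negligible, and changing $y$ by $O(n^{-1/20}\log n)$ changes $\bar\Phi(y)$ by a factor $1+o(1)$.

\emph{Sufficiency.} Suppose $\xi=o(\log n)$. By Lemmas~\ref{local} and~\ref{odds}(a), it is enough to show that $\max_{F\ne\emptyset}B_F\le1/2$ with probability tending to $1$.

The sum of the bounds (\ref{first}) over $|F|>\log n$ is at most $\sum_{j>\log n}(C\xi/j)^j$, which tends to zero. Their sum over the sets $F$ that contain a linked pair is at most
\[
Cmn^{1/10}\,\frac{\log n}{k}\,e^{C\xi}.
\]
This also tends to zero, because $e^{C\xi}=n^{o(1)}$.

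For any other $F$, the off-diagonal terms of $\tau^\top J\tau$ total at most $n^{-1/20}|\tau|^2\log n\le\eta|\tau|^2$ in absolute value. Hence, on $\mathcal E$,
\[
B_F\le\prod_{s\in F}\frac C{\sqrt k}\exp\Big(\frac{Y_s^2}{2(J_{ss}-C\eta)}\Big)\le\prod_{s\in F}\frac C{\sqrt k}\,e^{Z_s^2/2}.
\]
By (\ref{tail1}), the probability that some $s\in S$ gives a factor larger than $1/2$ is $O(m/\sqrt{k\log n})=O(\xi/\log n)$, which tends to zero.

\emph{Necessity.} Suppose $\xi/\log n$ is bounded away from zero. By (\ref{Jbounds}), each $Z_s$ has correlation above $1/2$ with only boundedly many others. So we can choose $S'\subseteq S$, with $|S'|\ge cm$, in which all pairwise correlations are at most $1/2$.

Take $y^2=\log k+C_4$ with $C_4$ large. If $\mathcal E$ holds and $Z_s>y$, the integrand in Lemma~\ref{odds}(b) has its maximum at $Y_s/J_{ss}=O(\sqrt{\log n})$. The odds of $T_{\{s\}}$ against $T$ are then at least $ce^{y^2/2}/\sqrt k>1$, so $T$ is not selected.

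Let $X$ count the $s\in S'$ with $Z_s>y$. By (\ref{tail1}), $\EE X\asymp\xi/\log n$. For a linked pair in $S'$, the sum $Z_s+Z_{s'}$ has variance at most $3$, so (\ref{mgf}) gives $\PP(Z_s+Z_{s'}>2y)\le Ck^{-2/3}$. Linked pairs therefore contribute $O(mn^{1/10}k^{-2/3})=o(\EE X)$ to $\EE X^2$. Using (\ref{tail2}) for the other pairs, we obtain
\[
\PP(X>0)\ge\frac{(\EE X)^2}{\EE X^2}\ge(1-o(1))\frac{\EE X}{1+\EE X}.
\]
This is bounded away from zero, and it tends to $1$ if $\xi/\log n\to\infty$. Theorem~\ref{main} is proved. \hfill$\Box$

\subsection{A prior that needs fewer sites}

The thresholds in Theorem~\ref{main} are caused by the prior, since far fewer sites already determine $T$.

\begin{proposition}\label{nonlocal}
Assume (T) and (P1), and give the branch lengths independent priors with distribution function $\exp(1-e^{1/t})$, $t>0$. There is a constant $C'$ such that $\Pi(T|\uu)\to1$ in probability as $n\to\infty$ with $k\ge C'n\log^3n$.
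\end{proposition}

\begin{proof}
For large $C'$ we have $1/\rho\ge2\log k$, and Lemma~\ref{local} applies. A near tree whose topology is not $T$ has a spurious edge, and all its spurious edges have length at most $\rho$. Such trees have total prior probability at most $\exp(1-e^{1/\rho})\le e^{1-k^2}$.

Likelihood ratios have mean $1$, so with probability at least $1-1/n$ these trees have weight at most $ne^{1-k^2}$. This is negligible compared with the lower bound $e^{-Cn\log k}$ for the weight of $T$.
\end{proof}

\section{Concluding comments}

Suppose every interior vertex of $T$ has degree four, so that $m=(n-2)/2$. For $n^2/\log n\ll k\ll n^2\log n$, Theorem~\ref{main} says that the MAP tree is correct with probability tending to $1$, although its posterior probability tends to $0$. In this range no single refinement beats $T$, but together the refinements take almost all the posterior mass.

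The bound on degrees cannot be dropped. If $T$ is the star tree, it has $2^{n-1}-n-1$ refinements with one interior edge. A new edge of length $t$ carries no substitution at any site with probability at least $e^{-Ckt}$. So each of these refinements has odds at least $c/k$ against $T$, whatever the data, and posterior consistency requires $k/2^n\to\infty$.

Theorem~\ref{main} makes no claim for $k<n^{2-\epsilon}$, so it does not locate the thresholds when $m$ is much smaller than $n^{1-\epsilon/2}$. We leave that range open, as well as the thresholds for general time-reversible models and for longer branches.

\section*{Appendix: Proofs of Lemmas~\ref{sep} and~\ref{der}}

\begin{proof}[Proof of Lemma~\ref{sep}]
We use the linear estimators of ancestral states of \citet{ekps}. The idea of distinguishing trees through correlations between estimated ancestral states follows \citet{rs}. Let $T'$ be the tree generating $q$, let $d'$ be its path metric, and suppose that $H=H(p_0,q)$ is small.

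\emph{Step 1: the statistics.} Let $x$ be a directed edge of $T$ whose tail $z(x)$ is interior. Start a walk along $x$, and at each vertex choose an onward edge uniformly until a leaf is reached. Let $\mu_x$ be the law of this leaf, and put
\[
W_x=\sum_i\mu_x(i)e^{d(z(x),i)}\sigma_i .
\]
Two independent walks share their first $l$ edges with probability at most $2^{1-l}$. Hence $\EE W_x^2\le\sum_l2^{1-l}e^{2t_+l}\le C$. The same bound holds for any partial sum $W$ of $W_x$, since all correlations are nonnegative.

On any tree, the mean of a product of four leaf signs equals the product of two pairwise correlations, for one of the three pairings. So $\EE W^4\le3(\EE W^2)^2$ under both $p_0$ and $q$, a case of the inequality of \citet{newman}. For any function $X$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{hell}
|\EE_qX-\EE X|\le H\big((\EE_qX^2)^{1/2}+(\EE X^2)^{1/2}\big).
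\end{equation}
Taking $X=W^2$ gives $\EE_qW^2\le2\EE W^2$ for small $H$. Thus $\EE_qW^4\le C$.

Call two distinct directed edges $x,x'$ a \emph{test pair} if the path between their tails has at most two edges and uses neither $x$ nor $x'$. For such a pair, $\EE W_xW_{x'}=e^{-d(z(x),z(x'))}\ge1/2$. Put $Q(i,j)=e^{d(i,j)-d'(i,j)}$. Applying (\ref{hell}) to a product of two partial sums gives, for all leaf sets $B,B'$,
\begin{equation}\label{cut}
\Big|\sum_{i\in B,\,j\in B'}\mu_x(i)\mu_{x'}(j)(Q(i,j)-1)\Big|\le CH.
\end{equation}

\emph{Step 2: most distances are preserved.} Fix a small constant $\delta>0$ and a test pair. Draw $i\sim\mu_x$ and $j\sim\mu_{x'}$ independently. For this step only, make $T'$ binary by inserting edges of length zero.

We can delete at most $1/\delta$ vertices of $T'$ so that every remaining component has $\mu_x$-mass at most $\delta$. Indeed, root $T'$, and repeatedly delete a lowest vertex whose subtree has mass above $\delta$, setting that subtree aside. The components and the deleted leaves partition the leaves into $O(1/\delta)$ cells. As $i\ne j$, these two leaves share a cell with probability at most $\delta$.

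All paths between two distinct cells $B,B'$ pass through a common vertex. So $Q(i,j)=\alpha(i)\gamma(j)$ on $B\times B'$, for some positive functions $\alpha,\gamma$. Let $\bar\alpha,\bar\gamma$ be their conditional means on $B,B'$. Then
\[
Q(i,j)=\frac{(\alpha(i)\bar\gamma)(\bar\alpha\gamma(j))}{\bar\alpha\bar\gamma}.
\]
Each of the three factors differs from $1$ by at most $CH$ in $L^1(\mu_x\times\mu_{x'})$ on $B\times B'$. For the first, apply (\ref{cut}) to $\{i\in B:\alpha(i)\bar\gamma>1\}$ and to its complement in $B$; the others are similar. Markov's inequality and a sum over pairs of cells now give
\[
\PP(|d(i,j)-d'(i,j)|>\delta)\le\delta+CH/\delta^3\le2\delta ,
\]
provided $c_0$ is small enough in terms of $\delta$.

Draw a representative $i_x\sim\mu_x$ independently for each $x$. Each $x$ lies in boundedly many test pairs. For small $\delta$, the Lov\'asz local lemma therefore gives a choice of representatives with $|d(i_x,i_{x'})-d'(i_x,i_{x'})|\le\delta$ for every test pair.

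\emph{Step 3: $T'$ refines $T$.} Regard $T'$ as a metric tree. For each interior vertex $z$ of $T$, fix three edges leaving $z$, and let $\phi(z)$ be the median in $T'$ of their representatives. Its distance to each of them is within $3\delta/2$ of the corresponding distance from $z$ in $T$. For a leaf, put $\phi(z)=z$.

Let $z\ne z'$ be at most two edges apart. Of the three representatives at $z$, choose two, $i_1$ and $i_2$, that do not lie in the direction of $z'$. If $z$ is a leaf, take $i_1=i_2=z$. Choose $j_1,j_2$ at $z'$ in the same way. In any metric tree, points $o,o'$ on the paths $i_1i_2$ and $j_1j_2$ satisfy
\[
d(o,o')=\max_{r,s\in\{1,2\}}\{d(i_r,j_s)-d(i_r,o)-d(j_s,o')\}.
\]
Each pair $(i_r,j_s)$ represents a test pair, so $|d'(\phi(z),\phi(z'))-d(z,z')|\le4\delta$.

For an edge $e=zz'$ of $T$, let $P_e$ be the path from $\phi(z)$ to $\phi(z')$ in $T'$. If $\delta<t_-/20$, then $P_e$ has length greater than $16\delta$, while the paths of adjacent edges overlap in length at most $6\delta$. Concatenate the $P_e$ along any path of $T$ and cancel these overlaps. The result has no backtracking, so it is a geodesic of $T'$, and it traverses a neighbourhood of the midpoint of each of these $P_e$.

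Now remove the midpoint of one path $P_e$, with $e=zz'$. By the last paragraph, every leaf on the $z'$ side of $e$ lies in the component containing $\phi(z')$, and every other leaf lies in the component containing $\phi(z)$. Every component contains a leaf, so there are exactly two. The midpoint therefore lies inside an edge of $T'$ with the same split as $e$. Thus $T'$ is some $(T_F,h)$.

\emph{Step 4: recovering $h$.} For each test pair, put $y_{xx'}=\EE_qW_xW_{x'}-\EE W_xW_{x'}$. Each of these is $O(H)$. Since $T'$ refines $T$, there are numbers $\psi_x$ such that
\[
l_{xx'}:=\log\frac{\EE_qW_xW_{x'}}{\EE W_xW_{x'}}=\psi_x+\psi_{x'}-\sum_eh_e,
\]
where the sum is over the edges of $T_F$ strictly between $x$ and $x'$. Moreover $|l_{xx'}|\le C|y_{xx'}|$.

Let $e$ be an interior edge of $T_F$. From each end of $e$, move outward in two different directions, stopping at the first edge of $T$. This gives $x_1,x_2$ at one end and $x_3,x_4$ at the other. Any two of them form a test pair, and
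\[
2h_e=l_{x_1x_2}+l_{x_3x_4}-l_{x_1x_3}-l_{x_2x_4}.
\]
If $e$ is pendant, let $x_1$ be $e$ directed towards its leaf, so that $\psi_{x_1}=-h_e$. Choose $x_2,x_3$ as before at the other end. Then $2h_e=l_{x_2x_3}-l_{x_1x_2}-l_{x_1x_3}$. Each test pair is used boundedly often, so $|h|\le C|y|$.

\emph{Step 5: a variance bound.} Let $X=\sum y_{xx'}W_xW_{x'}$. We claim that $X$ has variance at most $C|y|^2$ under both $p_0$ and $q$. Put
\[
M(x,\tilde x)=\PP(\text{the walk from $x$ traverses }\tilde x)\,e^{d(z(x),z(\tilde x))}\le1 .
\]
When $\tilde x$ can be reached from $x$, the part of $W_x$ that lies beyond $\tilde x$ is $M(x,\tilde x)W_{\tilde x}$.

We first show that $\|M\|\le C$. If $P$ is the transition matrix of the walk on directed edges, then $M\le\sum_{l\ge0}e^{t_+l}P^l$ entrywise. A walk of $l$ steps uses $l+1$ edges, and those pointing towards the root come first. Split $P^l$ into $l+2$ matrices according to the number $i$ of such edges. The $i$th matrix has row sums at most $2^{1-i}$. A walk and its reversal have equal probability, so its column sums are at most $2^{i-l}$. By Schur's test, $\|P^l\|\le(l+2)2^{(1-l)/2}$. The resulting series converges because $e^{t_+}<\sqrt2$.

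The values of $\chi$ on the increments along the edges of $T_F$ are independent signs, and they determine $X$. Flipping the sign of an edge assigned to $z$ multiplies the leaves in each branch of $T$ at $z$ by a common sign. Consider its effect on a test pair.

If $z$ lies on the path between the two tails, endpoints included, then $W_xW_{x'}$ changes at most in sign. Otherwise both tails lie in one branch at $z$. We may suppose that this branch is unchanged, since $W_xW_{x'}$ is invariant under a global change of sign. Then $W_x$ changes by at most $2\sum_{z(\tilde x)=z}M(x,\tilde x)|W_{\tilde x}|$, and similarly for $W_{x'}$.

By the fourth moment bounds of Step 1, the change in $X$ has $L^2$ norm at most
\[
C\sum_{x,x'}|y_{xx'}|\Big(\mathbf 1\{z\text{ is between the tails}\}+\sum_{z(\tilde x)=z}\big(M(x,\tilde x)+M(x',\tilde x)\big)\Big).
\]
As $\|M\|\le C$ and degrees are bounded, the squares of these quantities sum to at most $C|y|^2$ over all edges. The Efron--Stein inequality proves the claim.

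Finally, $\EE_qX-\EE X=|y|^2$. Applying (\ref{hell}) to $X-\EE X$ gives $|y|^2\le H(C|y|+|y|^2)$. Hence $|y|\le CH$, and so $|h|\le CH$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{der}]
(a) Let $R_h=\prod_zR_z(\omega_z;h)$ and $A_j=\partial_w^j\log R_h$. The term of $A_j$ belonging to $z$ is bounded by $C|w_z|^j$. So $|A_1|\le C\sqrt n$, and $|A_j|\le C$ for $2\le j\le4$. Under $R_h$ the terms of $A_1$ are independent and centred, so Hoeffding's inequality gives $\EE_h|A_1|^r\le(Cr)^{r/2}$ for all $r\ge1$.

We have $\partial_w^jp_h/p_h=\EE_h[\partial_w^jR_h/R_h\mid u]$, and $|\partial_w^jR_h/R_h|\le C(1+|A_1|)^j$. Expanding the derivatives of $\log p_h$ and using Jensen's inequality, we obtain
\[
|X|\le C\,\EE_h[(1+|A_1|)^j\mid u].
\]
Hence $|X|\le Cn^{j/2}$ and $\EE_h|X|^r\le(Cr)^{jr/2}$. Also
\[
\EE_h(p_0/p_h)^2\le\EE_h(R_0/R_h)^2\le\prod_z(1+C|h_z|^2)\le C.
\]
By the Cauchy--Schwarz inequality, $\EE|X|^r\le(Cr)^{jr/2}$ under $p_0$ too. This gives the exponential moment.

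(b) We have $\nabla^2\ell_0=\EE[\nabla^2\log R_0\mid u]+\Sigma$, where $\Sigma$ is the covariance matrix of $\nabla\log R_0$ given the site pattern $u$. The first matrix is block diagonal, with norm at most $C$.

At $h=0$, the states on $T$ form a Markov process with transition probabilities $P_e(a,b)\ge c$. Given $u$, the states along any path of interior vertices still form a Markov chain. Its transition probabilities have the form
\[
\frac{P_e(a,b)\psi(b)}{\sum_{b'}P_e(a,b')\psi(b')}\ge c\,\frac{\psi(b)}{\sum_{b'}\psi(b')},
\]
where $\psi$ is the likelihood of the leaves beyond $e$. Each step therefore contracts total variation distance by a factor $1-c$.

A coordinate of $\nabla\log R_0$ assigned to $z$ is a bounded function of the states of $z$ and its children. So the entries of $\Sigma$ for vertices $l$ edges apart are at most $C(1-c)^l$ in absolute value. For any $l$, every absolute row sum of $\Sigma$ is at most $C(\Delta^l+n(1-c)^l)$. Taking $l=\lfloor\log n/(2\log\Delta)\rfloor$ gives $\|\Sigma\|\le Cn^{1-\beta}$ for some $\beta\in(0,1/10]$. Consequently
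\[
|\Sigma w|^2\le\|\Sigma\|\,w^\top\Sigma w\le Cn^{1-\beta}\,\EE[A_1^2\mid u],
\]
and the moment bounds for $(\nabla^2\ell_0)w$ follow.

It remains to bound $\Gamma$. Write $b=(\nabla^2\ell_0)w$ and $\zeta_{ee'}=\partial_e\partial_{e'}R_0/R_0$. Differentiating $\sum_up_h(u)=1$ three times gives
\[
-\Gamma(w,\cdot,\cdot)=\EE bg^\top+\EE gb^\top+\EE[(w\cdot g)\zeta].
\]
Each of the first two matrices has squared Frobenius norm at most $\|I\|\,\EE|b|^2\le Cn^{1-\beta}$.

Suppose $e$ and $e'$ are assigned to $z$ and $z'$. If $z=z'$, then $\zeta_{ee'}$ is a bounded centred function of $\omega_z$. Otherwise it is a product of bounded centred functions of $\omega_z$ and $\omega_{z'}$. Entries belonging to different sets $\{z,z'\}$ are therefore orthogonal, and each such set has boundedly many entries. By Bessel's inequality, the third matrix has squared Frobenius norm at most $C\EE(w\cdot g)^2\le C$. This completes the proof.
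\end{proof}

\end{document}
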